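\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Kxx}{K_{XX}}
\newcommand{\Kxz}{K_{XZ}}
\newcommand{\Kzx}{K_{ZX}}
\newcommand{\Kzz}{K_{ZZ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rc}{\mathrm{rc}}
\DeclareMathOperator{\frk}{frk}
\DeclareMathOperator{\hrk}{hrk}
\DeclareMathOperator{\fspan}{fspan}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\rowspan}{rowspan}
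\DeclareMathOperator*{\avg}{avg}

\title{Learning with Small and Stable Cross-Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross-kernel matrix of the degree $d$ polynomial kernel on $\R^n$ determines the feature rank of the data and certifies membership in the data manifold, provided that the cross-kernel points span feature space. This takes $\binom{n+d}{d}$ points. For every fixed $d$ and $\eps>0$ we construct, deterministically, $O(n^{1+\eps}r^2)$ integer points which do the same for all data sets of feature rank at most $r$. The construction (a) is stable: singular values and certificate values are preserved up to a factor polynomial in $n$, and (b) needs the rank bound only in degree $\lfloor d/2\rfloor$. Under the latter hypothesis the exponents $1$ and $2$ are optimal, and a polynomial loss in (a) is unavoidable. Explicit hitting sets of polynomial size, which yield the exact statements, were found in 2026 using Wronskians. Our quantitative statements come from a different argument, based on operator scaling and strong subadditivity of entropy.
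\end{abstract}

\section{Introduction}

Cross-kernel matrices were proposed by Kir\'aly, Kreuzer and Theran~\cite{KKT} as a way of learning the manifold from which a data set was drawn. In place of the kernel matrix $\Kxx$ of the data $x_1,\dots,x_N\in\R^n$, one forms $\Kxz=(k(x_i,z_j))_{ij}$ for points $z_1,\dots,z_M$ chosen in advance. Their main results~\cite[Theorems 3.3 and 3.4]{KKT} concern the polynomial kernel of degree $d$, and assume that the feature span of $Z$ contains that of $X$. Then the rank of $\Kxz$ is the feature rank of the data, its row span certifies membership in the data manifold, its nullspace gives equations for that manifold, and $\Kxx=\Kxz\Kzz^+\Kzx$. Two difficulties remain.

{\bf (A)} If $Z$ is fixed before the data are seen, the hypothesis forces $M\ge\binom{n+d}{d}$. This is so even when the data are known to lie on some line.

{\bf (B)} Smaller explicit sets $Z$ which preserve the exact rank can be obtained from algebraic complexity theory. Learning algorithms, however, compare singular values and residuals with a threshold. They need to know that a nonzero quantity is not too small.

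We address both for every fixed degree $d$ and every $\eps>0$.

{\bf (1)} We construct $M=O(n^{1+\eps}r^2)$ points, with integer coordinates of $O(\log n)$ digits, such that \emph{every} data set of feature rank at most $r$ satisfies
\[
n^{-C}\Kxx\preceq\Kxz\Kzx\preceq n^{C}\Kxx
\qquad\text{and}\qquad
n^{-C}\Kxx\preceq\Kxz\Kzz^+\Kzx\preceq\Kxx .
\]
The constant $C$ does not depend on $n$, $r$, $N$ or the data. No separation, boundedness or genericity of the data is assumed. The certificate and the nullspace can be used as before.

{\bf (2)} It suffices that the feature rank in degree $\lfloor d/2\rfloor$ is at most $r$. In this form neither exponent in $nr^2$ can be lowered, even for non-explicit points and without stability. A polynomial loss in the second pair of inequalities is also necessary.

{\bf What was known.}
The equality $\rk\Kxz=\frk(X)$ holds for all $X$ of feature rank at most $r$ precisely when no nonzero combination of $r$ functions $k(x,\cdot)$ vanishes on $Z$. Such a $Z$ is called a hitting set. Generic sets of $O(nr)$ points are hitting sets by a dimension count~\cite{HS,Amir}, but this exhibits no particular set. Quantitative results are known for random measurements, both for one subspace at a time~\cite{BM} and for varieties of tensors~\cite{ZK}. For arbitrary bounded kernels, Neumayer and Ullrich~\cite{NU} found the sharp comparison between the best $M$ points and the Kolmogorov widths of the set of feature vectors. Their bound is additive, whereas ours are relative.

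On the explicit side, Forbes and Shpilka~\cite{FS} constructed hitting sets of size $O(dnr^{\log_2d})$ for tensors of order $d$ and rank $r$, and they left the stability of their recovery scheme under noise as an open question. Bhardwaj, Lakhani, Mukhopadhyay, Saptharishi, Shastri and Sinhababu~\cite{BLM} recently obtained explicit hitting sets of size $\poly(n,d,r)$ for polynomials whose partial derivatives span at most $r$ dimensions. This is the closest earlier work. It already implies the exact rank and certificate statements with polynomially many points, and unlike our result it is polynomial in $d$. Our contribution is the polynomial stability, obtained together with the optimal exponents in the size. We know of no earlier explicit set with such stability whose size has an exponent independent of $d$.

{\bf Why exactness is not enough.}
Let $d=1$ and $n=4m$. Any $n+1$ distinct points $z=(t,t^2,\dots,t^n)$ with real $t$ form a hitting set. But the affine function whose coefficients are those of $(t-t^3)^m$ has norm at least one, and its value at every such point is at most $2^{-m}|(1,z)|$ in modulus. An exact construction can thus lose a number of digits proportional to $n$. Ours loses $O(\log n)$ digits.

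{\bf From operator scaling to small point sets.}
A combination of kernel functions is a symmetric tensor, which we contract one slot at a time. If the relevant space of contractions grows or shrinks by a factor $\kappa$, then about $\kappa$ pseudorandom vectors suffice for that slot. Symmetry forces these dimensions to rise and then fall, so all slots together cost about $r^2$. A single seed, ranging over about $n$ values, serves all slots.

Several ideas are borrowed. Our change of metric is a regularized combination of Gurvits' operator scaling~\cite{Gurvits} and Forster's transform~\cite{Forster}. The reuse of one seed is in the spirit of Nisan and Zuckerman~\cite{NZ}. The pseudorandom vectors come from Indyk's alternation of an uncertainty principle with an extractor~\cite{Indyk}, see also~\cite{FHS}. We run it with matrix coefficients, truncating as in proofs of the noncommutative Khintchine inequality~\cite{HM}. Three published results are used without proof: small-bias sets~\cite{AGHP}, quantum-proof extractors~\cite{DPVR}, and strong subadditivity~\cite{LR}. Each is stated where it is needed. All proofs are in the appendix.

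\section{Some tools for polynomial kernels}

We first translate kernel matrices into symmetric tensors, and then describe the vectors against which these tensors will be tested. Throughout, $\preceq$ is the positive semidefinite order and logarithms are to base $2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$, $\|\cdot\|_{\op}$, $\|\cdot\|_1$ for the Frobenius, operator and trace norms. All expectations are uniform averages over finite lists.

\subsection{Feature spans and symmetric tensors}

Fix $d\ge1$ and $\theta\in(0,1]$. Let $k(x,y)=(\theta\langle x,y\rangle+1)^d$, with feature map $\Phi(x)=(1,\sqrt\theta x)^{\otimes d}$. Every polynomial of degree at most $d$ equals $\langle w,\Phi(\cdot)\rangle$ for a unique symmetric tensor $w$. This gives the space $\R[\mathbf t]_{\le d}$ of these polynomials a scalar product.

\begin{Def}
The \emph{feature span} $\fspan(X)$ of $X\subseteq\R^n$ is the linear span of $\Phi(X)$, and the \emph{feature rank} $\frk(X)$ is its dimension. The \emph{half-degree rank} $\hrk(X)$ is the same quantity with $\lfloor d/2\rfloor$ in place of $d$.
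\end{Def}

The feature rank in degree $j$ is the dimension of the space of functions on $X$ given by polynomials of degree at most $j$. It is therefore nondecreasing in $j$, and $\hrk(X)\le\frk(X)$.

Let $\nu$ be the least power of two exceeding $n$, and number the coordinates of $\R^\nu$ from $0$. For a symmetric tensor $w$ of order $j\ge1$ on $\R^\nu$, let $\partial_aw$ be its contraction with the $a$-th unit vector, and put $\partial(\xi)=\sum_a\xi_a\partial_a$. The maps $\partial_a$ commute, and $\sum_a|\partial_aw|^2=|w|^2$.

\begin{Def}
For a symmetric tensor $T$ of order $d$, put $E_d=\R T$ and $E_{j-1}=\sum_a\partial_aE_j$. The \emph{width} of $T$ is $\max_j\dim E_j$.
\end{Def}

Let $\pi:\R^\nu\to\R^n$ select the coordinates $1,\dots,n$. For $u_1,\dots,u_d\in\mathbb Z^\nu$, put
\[
Z(u_1,\dots,u_d)=\Big\{s\cdot\pi\Big(\sum_{i\in S}u_i\Big)\ \Big|\ S\subseteq\{1,\dots,d\},\ s\in\{0,\dots,d\}\Big\}.
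\]

\begin{Prop}\label{Prop:tensor}
Let $w\in\fspan(X)$. There is a symmetric tensor $T$ on $\R^\nu$ such that:\\
(a) $|T|\ge\theta^{d/2}|w|$, and $T$ has width at most $\hrk(X)$.\\
(b) For all $u_1,\dots,u_d\in\mathbb Z^\nu$ of norm at most $\nu^5$, with a constant $c_d$ depending only on $d$,
\[
|T(u_1,\dots,u_d)|\le c_d\,\nu^{5d}\max_{z\in Z(u_1,\dots,u_d)}|\langle w,\Phi(z)\rangle| .
\]
\end{Prop}

\subsection{Spread lists and their samples}

For a tuple $A=(A_a)_a$ of real matrices of a common shape, write
\[
A(\xi)=\sum_a\xi_aA_a,\qquad \|A\|^2=\sum_a\|A_a\|_F^2,\qquad
\|A\|_{\rc}^2=\max\Big\{\Big\|\sum_aA_a^\top A_a\Big\|_{\op},\Big\|\sum_aA_aA_a^\top\Big\|_{\op}\Big\}.
\]
For a matrix $G$, let $[G]_h$ be obtained by replacing all singular values larger than $h$ with zero.

\begin{Def}
A list $(\xi_\omega)_{\omega\in\Omega}$ in $\R^\nu$ is \emph{$h$-spread} if $\E\,\xi\xi^\top=I$ and
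\[
\E\,\big\|[A(\xi)]_h\big\|_F^2\ge\|A\|^2/h
\]
for every $\nu$-tuple $A$, of matrices of any shape, with $\|A\|_{\rc}\le1$.
\end{Def}

Such a list has at least $\nu$ entries. The next proposition shows that this is nearly enough.

\begin{Prop}\label{Prop:spread}
Fix $\gamma\in(0,1)$. For all sufficiently large powers of two $\nu$, one can compute in polynomial time a $\nu^\gamma$-spread list indexed by $\Omega=\mathbb F_2^L$, where $2^L\le\nu^{1+\gamma}$. Each entry satisfies $|\xi|\le\nu$ and has the form $\xi=\beta u$ with $0<\beta\le\nu$, $u\in\mathbb Z^\nu$ and $|u|\le\nu^5$.
\end{Prop}

We sample from the list by means of small-bias sets. By~\cite{AGHP}, for every $m\ge1$ there is a list $\Omega_m$ of at most $4L^2m$ elements of $\mathbb F_2^L$, computable in time polynomial in $L$ and $m$, on which every nontrivial character has mean at most $m^{-1/2}$ in modulus. Put
\[
\Gamma_m(\omega)=(\xi_{\omega+s})_{s\in\Omega_m}.
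\]
For every function $F$ with values in a Euclidean space, Parseval's identity gives
\begin{equation}\label{eq:sample}
\E_\omega\Big|\avg_{\xi\in\Gamma_m(\omega)}F(\xi)-\E F(\xi)\Big|^2\le\frac1m\,\E|F(\xi)|^2 .
\end{equation}

\section{Feature spans and small cross-kernel matrices}

We can now state the main result.

\begin{Thm}\label{Thm:main}
Fix $d\ge1$, $\theta\in(0,1]$ and $\eps\in(0,1)$. There are a constant $C$ and a deterministic algorithm which, given $n\ge2$ and $r\ge1$, computes in time polynomial in $n$ and $r$ a set $Z\subseteq\mathbb Z^n$ of
\[
M\le C\,n^{1+\eps}r^2
\]
points of norm at most $Cn^5$ with the following properties. Let $X\subseteq\R^n$ be any finite data set with $\hrk(X)\le r$, for instance one with $\frk(X)\le r$.\\[2pt]
(a) {\rm (Stable Rank)} We have $n^{-C}\Kxx\preceq\Kxz\Kzx\preceq n^C\Kxx$. In particular, $\rk\Kxz=\frk(X)$.\\[2pt]
(b) {\rm (Stable Certificate)} For every $c\in\R^n$, the vector $K_{cZ}=(k(c,z_j))_j$ satisfies
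\[
n^{-C}\dist(\Phi(c),\fspan X)^2\le\dist(K_{cZ},\rowspan\Kxz)^2\le n^{C}\dist(\Phi(c),\fspan X)^2 .
\]
(c) {\rm (Stable Factorization)} We have $n^{-C}\Kxx\preceq\Kxz\Kzz^+\Kzx\preceq\Kxx$.\\[2pt]
Suppose moreover that $\fspan(X)=\fspan(\calX)$, where $\calX\subseteq\R^n$ is cut out by polynomials of degree at most $d$, and let ${\rm I}(\calX)$ be its vanishing ideal.\\[2pt]
(d) {\rm (Nullspace)} The polynomials $p_y=\sum_jy_jk(z_j,\cdot)$ with $\Kxz y=0$ have common zero set exactly $\calX$. The map $y\mapsto p_y$ induces an isomorphism $\R^M/\ker\Kxz\to\R[\mathbf t]_{\le d}/{\rm I}(\calX)_{\le d}$.\\[2pt]
(e) {\rm (Range)} Evaluation on $Z$ is an isomorphism from ${\rm I}(\calX)_{\le d}^\perp$ onto $\rowspan\Kxz$, with condition number at most $n^C$.
\end{Thm}

For a manifold of bounded feature rank, $O(n^{1+\eps})$ points thus replace $\binom{n+d}{d}$. Since $M$ may now be far smaller than $\dim{\rm I}(\calX)_{\le d}$, the polynomials in (d) cannot in general span that space, as they do when $Z$ spans feature space.

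The theorem rests on a statement about tensors. Take the list of Proposition~\ref{Prop:spread}.

\begin{Def}
A \emph{test tuple of budget $\Lambda$} is an element of $\Gamma_{m_1}(\omega)\times\dots\times\Gamma_{m_d}(\omega)$, where $\omega\in\Omega$ and $m_1,\dots,m_d\ge1$ are powers of two with $m_1\cdots m_d\le\Lambda$.
\end{Def}

The same $\omega$ occurs in all $d$ factors. Hence the number of test tuples is at most
\begin{equation}\label{eq:count}
|\Omega|\,(1+\log\Lambda)^d\,(4L^2)^d\,\Lambda .
\end{equation}

\begin{Thm}\label{Thm:tensor}
For $d\ge1$ and $\eps\in(0,1)$ there are $\gamma\in(0,\eps/4]$ and $C_0$ such that the following holds for all sufficiently large powers of two $\nu$ and all $1\le r\le\nu^d$. For every symmetric tensor $T$ of order $d$ on $\R^\nu$ of width at most $r$, some test tuple of budget $\Lambda=\nu^{\eps/2}r^2$ satisfies
\[
|T(\xi_1,\dots,\xi_d)|\ge\nu^{-C_0}|T| .
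\]
\end{Thm}

The following lower bounds apply to all point sets, explicit or not.

\begin{Prop}\label{Prop:lower}
Let $Z\subseteq\R^n$ consist of $M$ points.\\
(a) Suppose that $\rk\Kxz=\frk(X)$ whenever $\hrk(X)\le r$. If $r\ge2$, then $M\ge n$. If $d=2e+1$ and $r=\binom{n+e}{e}$, then $M\ge nr^2/d!$.\\
(b) If $\alpha>0$ and $\alpha\Kxx\preceq\Kxz\Kzz^+\Kzx$ for all one-point sets $X$, then $\alpha^2\le(2d/n)^dM$.
\end{Prop}

By (a), Theorem~\ref{Thm:main} cannot hold for all degrees with a size bound $Cn^ar^b$ in which $a<1$ or $b<2$. By (b), its part (c) must lose a power of $n$ as soon as $M$ is smaller than $n^d$ by a power of $n$.

\section{Stable cross-kernels and kernel learning}

We record what Theorem~\ref{Thm:main} gives in computations, and what it does not.

\begin{Rem}
(a) The set $Z$ is computed once. Its guarantees hold simultaneously for all admissible data sets and all test points, including those chosen with knowledge of $Z$. Forming $\Kxz$ takes $O(Nn^{1+\eps}r^2)$ kernel evaluations.\\
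(b) Let $\lambda$ be the least positive eigenvalue of $\Kxx$. Suppose that, because of rounding or noise in the data, we only know a matrix $\tilde K$ with $\|\tilde K-\Kxz\|_{\op}\le\delta$. If $4\delta^2<n^{-C}\lambda$, then by part (a) of the theorem and Weyl's inequality exactly $\frk(X)$ singular values of $\tilde K$ exceed $\delta$.\\
(c) The result is asymptotic in $n$ for fixed $d$. For large $n$, the proof gives the exponent $C=\exp(2^{O(d)}/\eps)$, far above the lower bound of order $d$ from Proposition~\ref{Prop:lower}. We do not determine the best exponent, and we make no claim about performance at practical sizes.
\end{Rem}

\subsection*{The StablePoints algorithm}

The input is $n$ and $r$. For $n$ below a threshold depending on $d$ and $\eps$, output the points $z\in\mathbb Z_{\ge0}^n$ with coordinate sum at most $d$, which span feature space. Otherwise proceed as follows.
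\begin{enumerate}
\item Compute the list of Proposition~\ref{Prop:spread}, with $\gamma$ from Theorem~\ref{Thm:tensor}.
\item Enumerate the test tuples of budget $\Lambda=\nu^{\eps/2}\min\{r+1,\nu^d\}^2$.
\item For each test tuple, write $\xi_i=\beta_iu_i$ as in Proposition~\ref{Prop:spread}, and output $Z(u_1,\dots,u_d)$.
\end{enumerate}

\newpage
\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{Thm}{0}

\begin{proof}[Proof of Proposition~\ref{Prop:tensor}]
Write $w=\sum_iy_i\Phi(x_i)$, and let $T=\sum_iy_i\check x_i^{\otimes d}$, where $\check x=(1,\theta x,0,\dots,0)\in\R^\nu$. Each entry of $w$ reappears in $T$ multiplied by a factor between $\theta^{d/2}$ and $1$, which gives the norm bound. The space $E_j$ lies in the span of the $\check x_i^{\otimes j}$, so $\dim E_j\le\hrk(X)$ for $j\le d/2$. Since $E_j$ and $E_{d-j}$ are the column and row space of one flattening of $T$, they have equal dimension. This proves (a).

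For (b), let $f_e$ be the homogeneous part of degree $e$ of $f=\langle w,\Phi(\cdot)\rangle$. Then $F(u):=T(u,\dots,u)=\sum_eu_0^{d-e}f_e(\pi u)$. By interpolation, $f_e(\pi u)$ is a combination of the values $f(s\cdot\pi u)$, $0\le s\le d$, with coefficients depending only on $d$. Now use the polarization identity
\[
d!\,T(u_1,\dots,u_d)=\sum_S(-1)^{d-|S|}F\Big(\sum_{i\in S}u_i\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:spread}]
Write $\nu=2^\ell$ and $g=2^{\lfloor\ell/8\rfloor}$. By~\cite[Section 5]{DPVR}, there is an explicit quantum-proof strong extractor from $\ell$ bits to $m$ bits, with error $\delta$, for min-entropy $m+O(\log(\ell/\delta))$, with seed length $O(\log^2(\ell/\delta)\log\ell)$. We need the following special case. For large $\ell$ there are $2^\sigma$ explicit partitions of the $\nu$ indices, each into $g$ possibly empty classes, where $\sigma=O(\log^3\ell)$, such that
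\begin{equation}\label{eq:ext}
\E_s\sum_{F\text{ class of partition }s}\Big\|\sum_{a\in F}\rho_a-\frac1g\sum_a\rho_a\Big\|_1\le\frac2\ell
\end{equation}
whenever $\sum_a\tr\rho_a=1$ and $0\preceq\rho_a\preceq\nu^{-1/4}\tau$ for all $a$ and some matrix $\tau$ of trace one.

{\it The construction.} We define lists of depth $j$ recursively. The list of depth $0$ consists of the unit vectors multiplied by $\sqrt\nu$. For depth $j\ge1$, refine each partition into exactly $2g$ possibly empty pieces of size at most $\nu/g$. For a piece $p$, let $\iota_p:\R^{\nu/g}\to\R^\nu$ send the first $|p|$ unit vectors to the unit vectors indexed by $p$, and the others to zero. Let $H$ be the symmetric orthogonal Walsh--Hadamard matrix, with entries $\pm\nu^{-1/2}$. The list consists of the vectors
\[
\xi=\sqrt{2g}\,H^b\iota_p\,\xi',
\]
where $b\in\{0,1\}$, $s$ is a partition, $p$ is one of its pieces, and $\xi'$ runs through the list of depth $j-1$ in $\R^{\nu/g}$. Since $\sum_p\iota_p\iota_p^\top=I$, we have $\E\,\xi\xi^\top=I$.

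Let $\nu=\nu_0,\nu_1,\dots,\nu_j$ be the dimensions in this recursion, so that $\log\nu_i\le(7/8)^i\ell+8$. The length of the list is a power of two, and at most $\nu\,2^{O(j\log^3\ell)}$. Each entry has the form $\beta u$ with $u$ integral, where $|\xi|,\beta\le\sqrt{2^j\nu}$ and $|u|\le\prod_{i<j}\sqrt{\nu_i}\le16^j\nu^4$. For fixed $j$ and large $\nu$, this gives all assertions except the spreading inequality.

{\it A bounded representation.} We let matrices act on tuples through the index $a$. Orthogonal matrices preserve $\|\cdot\|$ and $\|\cdot\|_{\rc}$. We claim that for every tuple $A$ one can attach a matrix $\hat A_\xi$ to each entry of the list such that
\begin{equation}\label{eq:lift}
\|\hat A_\xi\|_{\op}\le6^j\sqrt{\nu_j}\,\|A\|_{\rc},\qquad
\E\|\hat A_\xi\|_F^2\le2^j\|A\|^2,\qquad
\big\|(\E\,\xi_a\hat A_\xi)_a-A\big\|\le o(1)\|A\| .
\end{equation}
Here $j$ is fixed, and $o(1)$ tends to zero as $\nu\to\infty$, uniformly in $A$. For $j=0$, attach $\sqrt\nu A_a$ to the $a$-th entry. Now let $j\ge1$ and $\|A\|_{\rc}=1$.

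Put $A^0_a=[A_a]_{\nu^{-1/4}}$, $A'=A-A^0$ and $A^1=HA'$. Then $A=A^0+HA^1$ and $\|A^0\|^2+\|A^1\|^2=\|A\|^2$, and $A^0$, $A'$, $A^1$ have $\rc$-norm at most one. All nonzero singular values of $A'_a$ exceed $\nu^{-1/4}$. For unit vectors $x,y$, the singular value decomposition and Cauchy--Schwarz therefore give
\[
\sum_a|x^\top A'_ay|\le\nu^{1/4}\sum_a|A_a'^\top x|\,|A'_ay|\le\nu^{1/4}.
\]
Hence $\|A^b_a\|_{\op}\le\nu^{-1/4}$ for both values of $b$ and all $a$.

Fix $b$. Put $P_a=(A^b_a)^\top A^b_a$, $P=\sum_aP_a$, and $P_F=\sum_{a\in F}P_a$ for a class $F$. Let $\Theta$ be the spectral projection of $P$ for the eigenvalues above $1/g$, and put $\Delta_F=\Theta(P_F-P/g)\Theta$. If $\Theta\ne0$, then
\[
\rho_a:=\frac{\Theta P_a\Theta}{\tr\Theta P}\preceq g\nu^{-1/2}\frac{\Theta}{\tr\Theta},
\]
so~\eqref{eq:ext} applies. Whether or not $\Theta$ vanishes, we obtain $\E_s\sum_F\|\Delta_F\|_1\le2\|A\|^2/\ell$. Moreover,
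\[
P_F\preceq2\Theta P_F\Theta+2(I-\Theta)P_F(I-\Theta)\preceq(2/g)I+2\Delta_F .
\]
Let $\Pi_F$ be the spectral projection of $P_F$ for the eigenvalues above $4/g$. The last display gives $\tr\Pi_FP_F\le\frac12\tr\Pi_FP_F+2\|\Delta_F\|_1$, that is, $\tr\Pi_FP_F\le4\|\Delta_F\|_1$. Define $\Pi'_F$ in the same way from the transposed tuple, and put $A^{b,s}_a=(I-\Pi'_F)A^b_a(I-\Pi_F)$ for $a\in F$. Then
\[
\E_s\|A^b-A^{b,s}\|^2\le16\|A\|^2/\ell,\qquad \|\iota_p^\top A^{b,s}\|_{\rc}\le2/\sqrt g\quad\text{for every piece }p.
\]
Apply the induction hypothesis to each tuple $\iota_p^\top A^{b,s}$. Let $\hat A_\xi$ be $2\sqrt{2g}$ times the matrix which it attaches to $\xi'$. The first bound in~\eqref{eq:lift} grows by the factor $4\sqrt2<6$, and the second by the factor $2$. As the pieces are disjoint, $(\E\,\xi_a\hat A_\xi)_a$ is within $o(1)\|A\|$ of $\sum_bH^b\,\E_sA^{b,s}$, and hence of $A$. This proves~\eqref{eq:lift}.

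{\it Spreading.} Choose $j$ with $(7/8)^j\le\gamma$, and put $h=\nu^\gamma$. For large $\nu$ we have $6^j\sqrt{\nu_j}\le h/4$. Let $\|A\|_{\rc}\le1$. Using $\|G-[G]_h\|_1\le\|G\|_F^2/h$ and $\E\|A(\xi)\|_F^2=\|A\|^2$, we get
\[
\tfrac12\|A\|^2\le\E\langle\hat A_\xi,A(\xi)\rangle\le2^{j/2}\|A\|\big(\E\|[A(\xi)]_h\|_F^2\big)^{1/2}+\tfrac14\|A\|^2 .
\]
Thus $\E\|[A(\xi)]_h\|_F^2\ge2^{-j-4}\|A\|^2\ge\|A\|^2/h$.
\end{proof}

The next proof, and the three lemmas which follow it, use these conventions. We have $h=\nu^\gamma\le\nu$, $r\le\nu^d$, and $\nu$ is large. The symbol $\poly$ denotes a factor $\nu^{O(d)}$ with an absolute implied constant.

A \emph{family} in a Euclidean space $E$ of dimension at most $r$ is a collection $\calN=(N_\omega)_{\omega\in\Omega}$ of subspaces, not all zero. Its \emph{mean dimension} $q=\E_\omega\dim N_\omega$ lies between $\nu^{-2}$ and $r$. A \emph{half} of $\calN$ is a family of subspaces $N'_\omega\subseteq N_\omega$ of mean dimension at least $q/2$. Given maps $B_a:E\to E'$ with $\sum_aB_a^\top B_a=I$, an \emph{$\eta$-cover} of $\calN$ is a single subspace $W\subseteq E'$ such that
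\[
\sum_a\dist(B_aw,W)^2\le\eta^2|w|^2\qquad\text{for all }\omega\text{ and all }w\in N_\omega .
\]
If $\eta<1$, then $W\ne0$. For a family in $E_j$, a \emph{first-order} cover refers to the maps $\partial_a:E_j\to E_{j-1}$. A \emph{second-order} cover refers to the maps $\partial_b\partial_a:E_j\to E_{j-2}$, indexed by the pairs $(a,b)$.

\begin{proof}[Proof of Theorem~\ref{Thm:tensor}]
We write $x\lesssim y$ if $x\le h^cy$, where $c$ depends on $d$ but \emph{not} on $\gamma$. Any constant depending on $d$ and $\gamma$ is at most $h$ for large $\nu$, and can be absorbed in this notation. We choose $\gamma$ at the end. Put $J=2d\lceil d/\gamma+1\rceil$ and
\[
\eta_i=\nu^{-b_0\,3^{J-i}}\qquad(0\le i\le J),
\]
where $b_0$ is a sufficiently large absolute multiple of $d$. Thus $\eta_i=\eta_{i+1}^3$, and all $\eta_i$ are at most $\nu^{-b_0}$.

Let $|T|=1$, and suppose that $|T(\xi_1,\dots,\xi_d)|\le\eta_0$ for all test tuples. We derive a contradiction, which proves the theorem with $C_0=b_03^J$.

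For $j=d,d-1,\dots,0$ we construct a family $\calN$ which lies in a subspace of $E_j$ of some dimension $v_j$, where $1\le v_j\le r$. On the way from $j$ to $j-1$ we fix a power of two $m_j$. We keep a counter $i$, initially zero, and maintain three conditions.
\begin{enumerate}
\item[(i)] The mean dimension of $\calN$ is $\gtrsim v_j$.
\item[(ii)] Let $m_1,\dots,m_j$ be any powers of two with $m_1\cdots m_d\le\Lambda$. Then $|w(\xi_1,\dots,\xi_j)|\le\eta_i|w|$ for all $\omega$, all $w\in N_\omega$ and all $\xi_l\in\Gamma_{m_l}(\omega)$.
\item[(iii)] If $j\ge1$, then $\calN$ has a first-order $\eta_i$-cover $W$. If also $j<d$, then $\dim W\lesssim v_j^2/v_{j+1}$.
\end{enumerate}
For $j=d$, take $N_\omega=\R T$, $v_d=1$ and $W=E_{d-1}$.

{\it Shrinking the cover.} Let $j\ge1$. We repeat the following round, in which $q$ always denotes the current mean dimension.

First, if $j\ge2$, apply Lemma~\ref{Lem:double} with $\eta=\eta_{i+1}$. Replace $\calN$ by the resulting half and increase $i$ by one. The family now also has a second-order $\eta_i$-cover $W_2$, with
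\begin{equation}\label{eq:W2}
\dim W_2\le256(\dim W)^2/q .
\end{equation}
Second, apply Lemma~\ref{Lem:scale} to the maps $\partial_a$, with $D=(\dim W)/h$ and $\eta=\eta_{i+1}$. In case (a) of that lemma, replace $\calN$ by the half and $W$ by the new cover, increase $i$ by one, and begin another round. In case (b), stop.

Each occurrence of case (a) divides $\dim W$ by at least $h$, while $1\le\dim W\le\nu^d$. So we stop after at most $d/\gamma+1$ rounds. The mean dimension has dropped by at most a constant factor, and (i)--(iii) still hold.

{\it Passing to level $j-1$.} Put $v_{j-1}=\dim W$, and apply Lemma~\ref{Lem:sample} with $v=v_j$. By (i), the parameter $\alpha$ there is $\gtrsim1$, and $\kappa=2v_{j-1}/(hq)$. We obtain a power of two
\begin{equation}\label{eq:mj}
m_j\lesssim\max\{v_{j-1}/v_j,\ v_j/v_{j-1}\}
\end{equation}
and a family $\calN'$ in $E_{j-1}$ of mean dimension $\gtrsim v_{j-1}$. Each unit vector $w\in N'_\omega$ has the form
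\[
w=\avg_{\xi\in\Gamma_{m_j}(\omega)}\partial(\xi)w_\xi,\qquad w_\xi\in N_\omega,\qquad\avg_\xi|w_\xi|\le\poly/\eta_{i+1}.
\]
Apply the two covers and (ii) to each $w_\xi$, and use $|\xi|\le\nu$. This shows that each of
\[
\dist(w,W),\qquad\Big(\sum_b\dist(\partial_bw,W_2)^2\Big)^{1/2},\qquad|w(\xi_1,\dots,\xi_{j-1})|
\]
is at most $\poly\cdot\eta_i/\eta_{i+1}=\poly\cdot\eta_{i+1}^2$. Here the second quantity is present only for $j\ge2$, and the third is taken over the tuples allowed in (ii) at level $j-1$.

By the first bound, orthogonal projection onto $W$ moves $w$ by at most $\poly\cdot\eta_{i+1}^2$. In particular it is injective on $N'_\omega$, and it changes the other two quantities by at most $\poly\cdot\eta_{i+1}^2$. By the choice of $b_0$, these errors add up to at most $\eta_{i+1}/2$. We take the projection of $\calN'$ onto $W$ as the new family, take $W_2$ as its cover if $j\ge2$, and increase $i$ by one. Then (i) and (ii) hold at level $j-1$, and (iii) follows from~\eqref{eq:W2}.

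Each round raises the counter by at most two, so it never exceeds $J$. The exponents hidden in $\lesssim$ grow by at most an absolute factor from one level to the next.

{\it The budget.} At the end $v_0=v_d=1$, and (iii) gives $v_{j-1}v_{j+1}\lesssim v_j^2$ for $0<j<d$. So there is $c_1=c_1(d)$ for which the sequence
\[
y_j=\log v_j+c_1\,j(d-j)\log h
\]
is concave. It vanishes at both ends, so $\sum_j|y_j-y_{j-1}|=2\max_jy_j$. Consequently,
\[
\sum_{j=1}^d|\log v_j-\log v_{j-1}|\le2\log r+c_1d^2\log h .
\]
With~\eqref{eq:mj} we get $m_1\cdots m_d\le h^cr^2$, where $1\le c\le2^{O(d)}$ is independent of $\gamma$. Choose $\gamma=\eps/(4c)$, so that $m_1\cdots m_d\le\Lambda$. At level $0$ some $N_\omega$ equals $E_0=\R$, and (ii) for $w=1$ says that $1\le\eta_i$. This is the desired contradiction.
\end{proof}

We now supply the three lemmas. The first says that a family either has a small cover, after discarding at most half of it, or admits metrics in which the maps are balanced.

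\begin{Lem}\label{Lem:scale}
Let $E,E'$ have dimension at most $r$, and let $B_a:E\to E'$ satisfy $\sum_aB_a^\top B_a=I$. Let $\calN$ be a family in $E$ of mean dimension $q$, let $V=\sum_\omega N_\omega$, and let $P_\omega$ be the orthogonal projection of $V$ onto $N_\omega$. Let $D>0$, $0<\eta\le1$ and $\kappa=2D/q$. Then one of the following holds.\\
(a) Some half of $\calN$ has an $\eta$-cover of dimension at most $D$.\\
(b) There are operators $\Sigma\succ0$ and $0\preceq Q_\omega\preceq I$ on $V$, and $Y\succeq(\eta^2/r)I$ on $E'$, such that the maps $A_a=Y^{-1/2}B_a\Sigma^{1/2}:V\to E'$ satisfy
\[
\sum_aA_aA_a^\top\preceq I,\qquad\sum_aA_a^\top A_a=\kappa\,\E Q_\omega,\qquad\|A\|^2\ge D/2,
\]
and such that $\Sigma^{1/2}Q_\omega\Sigma^{1/2}\preceq P_\omega$ and $\Sigma^2\preceq\kappa(1+r+2\kappa r^2)\,\E P_\omega$.
\end{Lem}

\begin{proof}
Restrict the $B_a$ to $V$. Put $\lambda=\eta^2/r$, and let the columns of $U_\omega$ be an orthonormal basis of $N_\omega$. For $\Sigma\succ0$ put $Y=\lambda I+\sum_aB_a\Sigma B_a^\top$, and consider the function
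\[
\log\det Y+\kappa\,\E\log\det\big(I+U_\omega^\top\Sigma^{-1}U_\omega\big).
\]
Both terms are bounded below. The first tends to infinity with $\tr\Sigma$, because $\tr(Y-\lambda I)=\tr\Sigma$. The second tends to infinity with $\tr\Sigma^{-1}$, because the finitely many $N_\omega$ span $V$. So there is a minimizer $\Sigma$. Put
\[
Q_\omega=\Sigma^{-1/2}U_\omega\big(I+U_\omega^\top\Sigma^{-1}U_\omega\big)^{-1}U_\omega^\top\Sigma^{-1/2}.
\]
Vanishing of the gradient, multiplied on both sides by $\Sigma^{1/2}$, reads $\sum_aA_a^\top A_a=\kappa\,\E Q_\omega$. We also have $\sum_aA_aA_a^\top=I-\lambda Y^{-1}$ and $\Sigma^{1/2}Q_\omega\Sigma^{1/2}\preceq P_\omega$. The nonzero eigenvalues of $Q_\omega$ are $s/(1+s)$, where $s$ runs through the eigenvalues of $U_\omega^\top\Sigma^{-1}U_\omega$. Next,
\[
\frac{\Sigma^2}{1+r\|\Sigma\|_{\op}}\preceq\Sigma\Big(\sum_aB_a^\top Y^{-1}B_a\Big)\Sigma\preceq\kappa\,\E P_\omega .
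\]
Taking norms gives $\|\Sigma\|_{\op}\le1+2\kappa r$, and the bound on $\Sigma^2$ follows. Thus (b) holds if $\|A\|^2\ge D/2$.

Suppose that $\|A\|^2<D/2$, so that $\E\tr Q_\omega<q/4$. Let $N'_\omega$ be the image under $U_\omega$ of the span of the eigenvectors with $s\le1$. Its codimension in $N_\omega$ is at most $2\tr Q_\omega$, so these spaces form a half. Let $W$ be spanned by the eigenvectors of $Y-\lambda I$ with eigenvalue above $\lambda$. Then $\dim W\le2\tr(I-\lambda Y^{-1})=2\|A\|^2<D$. A unit vector $w\in N'_\omega$ satisfies $w^\top\Sigma^{-1}w\le1$, hence $ww^\top\preceq\Sigma$, hence $\sum_aB_aww^\top B_a^\top\preceq Y-\lambda I$. Taking the trace over $W^\perp$ gives $\sum_a\dist(B_aw,W)^2\le r\lambda=\eta^2$. This is (a).
\end{proof}

The second lemma is an analogue of Pl\"unnecke's inequality. It is the only step in the proof of Theorem~\ref{Thm:tensor} which needs the commutativity of the $\partial_a$.

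\begin{Lem}\label{Lem:double}
Let $j\ge2$ and $\eta\le\nu^{-b_0}$. Suppose that a family in $E_j$ of mean dimension $q$ has a first-order $\eta^3$-cover $W$. Then some half of it has a second-order $\eta$-cover of dimension at most $D=256(\dim W)^2/q$.
\end{Lem}

\begin{proof}
Apply Lemma~\ref{Lem:scale} to the maps $\partial_b\partial_a$. We must exclude case (b). In that case put $\mu=\|A\|^2\ge D/2$, and regard the tuple $(A_{ab}/\sqrt\mu)_{a,b}$ as a unit vector
\[
\psi\in V\otimes\R^\nu\otimes\R^\nu\otimes E_{j-2}.
\]
Number the factors $1,2,3,4$, with $a$ indexing factor $2$ and $b$ indexing factor $3$. Let $S_1,S_{12},\dots$ be the von Neumann entropies of the corresponding partial traces of $\psi\psi^\top$. The reduced density matrices on factors $1$ and $4$ have norms at most $\kappa/\mu\le4/q$ and $1/\mu\le2/D$. Hence $S_1+S_4\ge\log(qD/8)$.

Strong subadditivity~\cite{LR} states that $S_{12}+S_{13}\ge S_1+S_{123}$. We have $S_{123}=S_4$ because $\psi\psi^\top$ has rank one, and $S_{12}=S_{13}$ because $A_{ab}=A_{ba}$. Therefore
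\begin{equation}\label{eq:ssa}
2S_{12}\ge\log(qD/8)=2\log\dim W+5 .
\end{equation}

Let $P$ be the orthogonal projection of $E_{j-1}$ onto $W$. Define $\psi'$ by replacing $\partial_b\partial_a$ with $\partial_bP\partial_a$ in $\psi$. As a matrix between the factors $12$ and $34$, it has rank at most $\dim W$. Let $\Delta$ be the compression of $\sum_a\partial_a^\top(I-P)\partial_a$ to $V$. Then $0\preceq\Delta\preceq I$, and the cover gives $\tr\Delta P_\omega\le r\eta^6$. As $\kappa\le\poly$, Cauchy--Schwarz and the bound on $\Sigma^2$ yield
\[
(\tr\Delta\Sigma)^2\le\tr\Delta\cdot\tr\Delta\Sigma^2\le\poly\cdot\eta^6 .
\]
Since $\mu\ge1/r$, it follows that
\[
\delta:=|\psi-\psi'|^2\le\frac{r}{\eta^2\mu}\tr\Delta\Sigma\le\poly\cdot\eta .
\]
By the Eckart--Young theorem, the eigenvalues of the reduced density matrix on $12$, other than the $\dim W$ largest, have sum at most $\delta$. Hence
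\[
S_{12}\le1+\log\dim W+\delta\log(\nu r)\le\log\dim W+2,
\]
which contradicts~\eqref{eq:ssa}.
\end{proof}

The third lemma shows that, in the balanced case, a short sample suffices. It allows $N_\omega$ to depend arbitrarily on the seed $\omega$ which selects the sample.

\begin{Lem}\label{Lem:sample}
Suppose that case (b) of Lemma~\ref{Lem:scale} holds for the maps $\partial_a:E_j\to E_{j-1}$, with $D\ge1/\nu$ and $\dim V\le v\le r$. Put $\alpha=q/(8h^2v)$, and let $m$ be the least power of two with $m\ge(h/\alpha)^2\max\{\kappa,1/\kappa\}$. Then there is a family $\calN'$ in $E_{j-1}$ of mean dimension at least $\alpha^4D/64$ such that every $w\in N'_\omega$ can be written as
\[
w=\avg_{\xi\in\Gamma_m(\omega)}\partial(\xi)w_\xi,\qquad w_\xi\in N_\omega,\qquad\avg_\xi|w_\xi|\le\poly\cdot|w|/\eta .
\]
\end{Lem}

\begin{proof}
Put $\mu=\|A\|^2$ and $\kappa_+=\max\{\kappa,1\}$. Then $\|A\|_{\rc}^2\le\kappa_+$ and $\E\tr Q_\omega=\mu/\kappa\ge q/4$. Let $G_\xi=[A(\xi)]_{h\sqrt{\kappa_+}}$. Since the list is $h$-spread, $\E\|G_\xi\|_F^2\ge\mu/h$. All averages below are over $\xi\in\Gamma_m(\omega)$. Put
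\[
R_\omega=\avg G_\xi^\top G_\xi,\qquad R'_\omega=\avg G_\xi G_\xi^\top,
\]
and let $R,R',Q$ be the means over $\omega$ of $R_\omega,R'_\omega,Q_\omega$. From $\E\,\xi\xi^\top=I$ we get $R\preceq\kappa Q$, $R'\preceq I$ and $\mu/h\le\tr R=\tr R'\le\mu$. By~\eqref{eq:sample}, both $\E\|R_\omega-R\|_F^2$ and $\E\|R'_\omega-R'\|_F^2$ are at most $h^2\kappa_+\mu/m$. In particular,
\begin{equation}\label{eq:upper}
\E\|R'_\omega\|_F^2\le\mu+h^2\kappa_+\mu/m\le2\mu .
\end{equation}
Furthermore, $\tr QR\ge\tr(R^2)/\kappa\ge\mu^2/(h^2\kappa v)\ge2\alpha\mu$. As $\E\|Q_\omega\|_F^2\le\mu/\kappa$, Cauchy--Schwarz gives
\begin{equation}\label{eq:lower}
\E\tr Q_\omega R_\omega\ge2\alpha\mu-\sqrt{\mu/\kappa}\,\sqrt{h^2\kappa_+\mu/m}\ge\alpha\mu .
\end{equation}

Let $F_\omega=\avg A(\xi)Q_\omega A(\xi)^\top$, and let $\Pi_\omega$ be its spectral projection for the eigenvalues above $\zeta=\alpha^2\mu/(4r)$. Since $G_\xi^\top G_\xi=G_\xi^\top A(\xi)$, we have
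\[
\tr Q_\omega R_\omega=\avg\big\langle\Pi_\omega G_\xi Q_\omega^{1/2},A(\xi)Q_\omega^{1/2}\big\rangle+\avg\big\langle G_\xi Q_\omega^{1/2},(I-\Pi_\omega)A(\xi)Q_\omega^{1/2}\big\rangle .
\]
Take expectations, and apply Cauchy--Schwarz and $Q_\omega\preceq I$. With~\eqref{eq:lower} this gives
\[
\alpha\mu\le\big(\E\tr\Pi_\omega R'_\omega\big)^{1/2}\sqrt\mu+\sqrt\mu\,\sqrt{\zeta r},
\]
that is, $\E\tr\Pi_\omega R'_\omega\ge\alpha^2\mu/4$. By~\eqref{eq:upper} the left side is at most $(2\mu\,\E\rk\Pi_\omega)^{1/2}$. Hence $\E\rk\Pi_\omega\ge\alpha^4\mu/32\ge\alpha^4D/64$.

Finally we return to the original metrics. Extend $P_\omega$ by zero to $E_j$. Because $\Sigma^{1/2}Q_\omega\Sigma^{1/2}\preceq P_\omega$,
\[
F'_\omega:=\avg\partial(\xi)P_\omega\partial(\xi)^\top\succeq Y^{1/2}F_\omega Y^{1/2}.
\]
So $F'_\omega$ has at least $\rk\Pi_\omega$ eigenvalues which are at least $\zeta\eta^2/r\ge\eta^2/\poly$. Let $N'_\omega$ be the span of the corresponding eigenvectors. For $w\in N'_\omega$, put $w_\xi=P_\omega\partial(\xi)^\top(F'_\omega)^+w$. Then $\avg\partial(\xi)w_\xi=w$ and $\avg|w_\xi|^2=w^\top(F'_\omega)^+w\le\poly\cdot|w|^2/\eta^2$.
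\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Let $Z$ be the output of StablePoints. The bounds on its size and on the running time follow from~\eqref{eq:count}, as $\nu\le2n$, $\gamma\le\eps/4$, and each test tuple contributes at most $2^d(d+1)$ points. These points have norm at most $d^2\nu^5$.

Put $\ev(w)=(\langle w,\Phi(z_j)\rangle)_j$, and let $P_Z$ be the orthogonal projection onto $\fspan(Z)$. We claim that, for a constant $C_1$,
\begin{equation}\label{eq:frame}
n^{-C_1}|w|^2\le|\ev(w)|^2\le n^{C_1}|P_Zw|^2\le n^{C_1}|w|^2
\end{equation}
whenever $w\in\fspan(X')$ and $\hrk(X')\le r+1$. The second inequality holds because $\ev(w)=\ev(P_Zw)$ and $\tr\Kzz$ is polynomially bounded. For the first, let $n$ be above the threshold and take $T$ from Proposition~\ref{Prop:tensor}. Its width is at most $\min\{r+1,\nu^d\}$, so Theorem~\ref{Thm:tensor} gives a test tuple with $|T(u_1,\dots,u_d)|\ge\nu^{-C_0-d}\theta^{d/2}|w|$. Now apply Proposition~\ref{Prop:tensor}(b). For the finitely many $n\ge2$ below the threshold, $\ev$ is injective on feature space, and we enlarge $C_1$. We take $C\ge2C_1$.

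For $y\in\R^N$ and $w=\sum_iy_i\Phi(x_i)$ we have
\[
y^\top\Kxx y=|w|^2,\qquad y^\top\Kxz\Kzx y=|\ev(w)|^2,\qquad y^\top\Kxz\Kzz^+\Kzx y=|P_Zw|^2 .
\]
So~\eqref{eq:frame} gives (a) and (c). The map $\ev$ sends $\fspan(X)$ onto $\rowspan\Kxz$ and $\Phi(c)$ to $K_{cZ}$. To get (b), apply~\eqref{eq:frame} with $X'=X\cup\{c\}$ to the vectors $\Phi(c)-w$, and minimize over $w\in\fspan(X)$.

Under the identification of polynomials with symmetric tensors, ${\rm I}(\calX)_{\le d}=\fspan(X)^\perp$. Hence (e) follows from~\eqref{eq:frame}. All $p_y$ with $\Kxz y=0$ vanish at $c$ if and only if $K_{cZ}\in\rowspan\Kxz$. By (b) this means $\Phi(c)\in\fspan(X)$. Equivalently, all of ${\rm I}(\calX)_{\le d}$ vanishes at $c$, that is, $c\in\calX$. Finally, $p_y\in{\rm I}(\calX)$ if and only if $\Kxz y=0$. So the map in (d) is well defined and injective, and by (a) both sides have dimension $\frk(X)$.
\end{proof}

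\begin{proof}[Proof of Proposition~\ref{Prop:lower}]
If $M<n$, choose $x\ne0$ orthogonal to $Z$. The set $X=\{0,x\}$ has feature rank two, but the two rows of $\Kxz$ agree. If $d=2e+1$ and $r=\binom{n+e}{e}$, then every $X$ has $\hrk(X)\le r$. Taking an $X$ which spans feature space gives $M\ge\binom{n+d}{d}\ge(n+1)^d/d!\ge nr^2/d!$. This proves (a).

For (b), let $u,u'$ be independent and uniformly distributed on the unit sphere of $\R^{n+1}$, and put $\rho=\E\,u^{\otimes d}(u^{\otimes d})^\top$. Almost surely $u^{\otimes d}$ is a multiple of a feature vector, so the hypothesis gives $\alpha\le|P_Zu^{\otimes d}|^2$. Averaging, we obtain $\alpha\le\tr P_Z\rho\le\sqrt M\,\|\rho\|_F$. The claim follows from
\[
\|\rho\|_F^2=\E\langle u,u'\rangle^{2d}=\prod_{i=0}^{d-1}\frac{2i+1}{n+1+2i}\le(2d/n)^d .\qedhere
\]
\end{proof}

\end{document}
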